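\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,palatino}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{The Cost of Universal Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-aware training penalizes a function of the Hessian of the training loss. Tahmasebi et al.\ showed that every continuous function of the Hessian can be expressed through values of the loss at perturbed parameters. We determine how many values are needed, for every continuous function of the eigenvalue distribution. Suppose that the Hessian has rank $r$ and that $p\ge2$ spectral moments are needed to determine the sharpness measure to the desired accuracy. Then $\Theta(r^{1-1/(p-1)})$ loss evaluations are necessary and sufficient. The lower bound holds for adaptive algorithms with exact arithmetic and loses no logarithmic factor. We also find the exact trade-off with gradients: each gradient evaluation is worth two moments. With $k$ gradients, estimating a measure of degree $p\ge 2k+2$ to a small fixed accuracy takes $\Theta(r^{1-1/(p-2k-1)})$ loss evaluations. In particular, functions of the trace and the Frobenius norm are the only measures that loss values deliver at dimension-free cost. For the determinant, a constant number of gradients and $r^{0.99}$ loss values do not, in the worst case, identify the direction of decreasing sharpness better than a coin flip. Our bounds also show that the multi-pass Schatten norm sketch of Braverman et al.\ is optimal among adaptive linear sketches.
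\end{abstract}

\section{Introduction}

An overparameterized model fits its training data in many ways, and the geometry of the loss is a common guide for choosing among them. Sharpness-Aware Minimization (SAM) \citep{foret} favors minima at which the top eigenvalue of the Hessian is small, and its randomized variant favors a small trace \citep{wen}. These methods are usable because they never form the Hessian. They probe the loss at a few points near the current parameters, and the number of probes does not grow with the model.

Neither quantity is a canonical notion of sharpness. Both change, for instance, under rescalings that leave a network's predictions intact \citep{dinh}. This led \citet{tahmasebi} to a parameterized family of regularizers, built from perturbed loss values, that represents every continuous function of the Hessian. Its members include \emph{Frob-SAM}, for the Frobenius norm, and \emph{Det-SAM}, for the determinant. Their guarantees concern exact averages over the perturbation, and their universality proofs use a number of averages that grows with the dimension. Their experiments use one or two perturbations per step, and they suggest that small numbers are enough in practice.

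The usefulness of universality therefore depends on a quantitative question: \emph{how many evaluations of the loss, and of its gradient, does a given sharpness measure require?} An answer should cover all algorithms, including those that choose each perturbation after seeing the previous results.

In this paper we answer the question for every continuous function of the eigenvalue distribution of the Hessian. The cost is governed by one integer, the number $p$ of spectral moments that determine the measure. It grows as a power of the rank $r$ of the Hessian and does not otherwise depend on the number of parameters. The results are as follows.

\begin{itemize}
\item Without gradients, the cost is $\Theta(r^{1-1/(p-1)})$ loss evaluations (Theorem~\ref{thm:loss}). Sharpness measures thus fall into a discrete hierarchy with costs $1,r^{1/2},r^{2/3},r^{3/4},\dots$. Its first level consists of the functions of the trace and the Frobenius norm.
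\item With $k$ gradient evaluations, the cost at small fixed accuracy is $\Theta(r^{1-1/(p-2k-1)})$ (Theorem~\ref{thm:mixed}). It is dimension-free exactly when $p\le 2k+2$, so no fixed budget is universal.
\item The obstruction applies to minimization as well as estimation. For the log-determinant, and any other smooth non-polynomial spectral sum, $O(1)$ gradients and $r^{1-\gamma}$ loss values do not reveal which way sharpness decreases along the zero-loss manifold (Theorem~\ref{thm:descent}).
\end{itemize}

The lower bounds are the main contribution. The matching algorithm combines power iteration with an estimator of \citet{braverman}.

\section{Related Work}

\citet{wen} identified the biases of several SAM variants, and \citet{tahmasebi} extended the explicit-bias analysis to their universal class. \citet{ahn} give query upper bounds for finding minima with small Hessian trace. These works do not prove lower bounds on the cost of a sharpness measure.

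A value of a quadratic loss is a linear measurement of its Hessian, so our question is related to matrix sketching. For \emph{non-adaptive} measurements of an $r\times r$ matrix, the Schatten $p$-norm costs $\Theta(r^{2-4/p})$ when $p$ is even \citep{lnw,lw}, and \citet{yang} proves nearly quadratic lower bounds for other $p$. For \emph{adaptive} measurements, the closest work is that of \citet[Theorem~3.6]{braverman}. They estimate $\tr H^p$ for positive semidefinite $H$ with $O(r^{1-1/(p-1)})$ measurements, and compare this with the smaller cost $r^{1-2/p}$ of the corresponding vector problem. We are not aware of an earlier matching lower bound for any $p\ge3$. \citet{needell} obtain nearly tight adaptive bounds, of order $r^{1-2/p}$, for the different problem of testing positive semidefiniteness.

A gradient of a quadratic loss is a matrix-vector product. Lower bounds on the number of such products, in terms of moments and polynomial approximation, appear in \citet{chewi}, \citet{derezinski} and \citet{musco}. These bounds charge every query as a full product. They do not address a few products combined with polynomially many scalar queries.

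Several ingredients of our proof are borrowed. Priors with matching moments, and their duality with polynomial approximation, are standard in functional estimation \citep{wuyang}. Gaussian noise is commonly added to an instance to control exact measurements \citep{price}, and \citet{yang} combines these two devices for non-adaptive sketches. \citet{simchowitz} use spiked Gaussian matrices for query lower bounds. In a different model, \citet{liu} uses moment matching and martingale estimates against adaptive measurements of quantum states. We replace eigenvalues one at a time, as in Lindeberg's method. To our knowledge, the new steps are the reduction to a single eigenvector hidden in a large eigenspace (Lemma~\ref{lem:move}) and the sharp expansion of its likelihood under mixed adaptive queries (Lemma~\ref{lem:spike}).

\section{Background}

\subsection{Setting}

Fix a compact interval $\cI$ with nonempty interior. Let $\cP$ be the set of probability measures on $\cI$. It is compact in the Wasserstein distance $W_1$, which metrizes weak convergence. A \emph{sharpness measure} is a continuous function $S:\cP\to\R$. The basic examples are the \emph{spectral sums} $S_f(\nu)=\int f\,d\nu$ with $f$ continuous. The choices $f(\lambda)=\lambda$, $\lambda^2$ and $\log\lambda$ give the normalized trace, squared Frobenius norm and log-determinant.

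An \emph{instance of size $r$} consists of a $C^2$ loss $L:\R^d\to\R$, with $d\ge r$, and a point $x$. We require that $\nabla^2L$ be Lipschitz on the unit ball around $x$, and that the eigenvalues of $H=\nabla^2L(x)$ be $\lambda_1,\dots,\lambda_r\in\cI$ together with $d-r$ zeros. The sharpness at $x$ is
\[
S(\nu_H),\qquad \nu_H:=\frac1r\sum_{i=1}^r\delta_{\lambda_i}.
\]
At an interpolating minimum of a least-squares loss, one can take $r$ to be the number of training examples.

An algorithm is given $r$, $d$, $x$, $L(x)$, $\nabla L(x)$ and a bound on the Lipschitz constant. It may evaluate $L$ at $q$ further points and $\nabla L$ at $k$ further points. The answers are exact, and the points may be chosen randomly, adaptively and in any order. Let $q_k(S,\varepsilon,r)$ be the least $q$ for which some algorithm returns $S(\nu_H)$ to within $\varepsilon$, with probability at least $2/3$, on every instance of size $r$. Asymptotic notation refers to $r\to\infty$ with $S,\varepsilon,k$ fixed.

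\subsection{Background on universal SAM}

The regularizers of \citet{tahmasebi} are specified by functions $\phi,\psi_1,\dots,\psi_m$ and measures $\mu_1,\dots,\mu_m$ on $\R^d$. Their algorithm draws $v_{i,\ell}\sim\mu_\ell$ for $i\le n$, and takes a gradient step on $L+\rho^2\tilde R_\rho$, where
\begin{equation}\label{eq:source}
\tilde R_\rho(x)=\phi\bigg(\Big(\frac1n\sum_{i=1}^n\psi_\ell\Big(\frac{L(x+\rho v_{i,\ell})-L(x)}{\rho^2}\Big)\Big)_{\ell\le m}\bigg).
\end{equation}
In our terms, \eqref{eq:source} is a non-adaptive estimator with $k=0$ and $q=nm$, and the update takes $nm$ further gradients. A step of the original SAM has $k=1$.

\section{The Degree of a Sharpness Measure}

Write $m_j(\nu)=\int\lambda^j\,d\nu$, so that $m_j(\nu_H)=\tr(H^j)/r$ for $j\ge1$.

\begin{definition}[Moment error and degree]
The \emph{$p$-th moment error} of $S$ is
\[
e_p(S):=\tfrac12\max\big\{|S(\nu)-S(\nu')| : \nu,\nu'\in\cP,\ m_j(\nu)=m_j(\nu')\text{ for }1\le j\le p\big\}.
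\]
The \emph{degree} of $S$ is the least $p$ with $e_p(S)=0$, or $\infty$ if there is no such $p$.
\end{definition}

\begin{lemma}\label{lem:degree}
\textup{(i)} The sequence $e_p(S)$ is nonincreasing and tends to zero.
\textup{(ii)} If $\varepsilon>e_p(S)$, there is a smooth, compactly supported $\phi:\R^p\to\R$ with $\max_{\nu\in\cP}|S(\nu)-\phi(m_1(\nu),\dots,m_p(\nu))|<\varepsilon$.
\textup{(iii)} The number $e_p(S_f)$ is the error of the best uniform approximation of $f$ on $\cI$ by polynomials of degree at most $p$.
\end{lemma}

These elementary facts are checked in Appendix~\ref{app:degree}. Table~\ref{tab:cost} lists some degrees, with the costs that follow from the next section.

\begin{table}[t]
\centering
\caption{Order of the number of loss evaluations at small fixed accuracy $\varepsilon$. In the last row $\cI\subset(0,\infty)$, and the $o(1)$ refers to $\varepsilon\to0$.}\label{tab:cost}
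\medskip
\begin{tabular}{lllll}
\toprule
Normalized measure & Degree & No gradient & One gradient & Two gradients\\
\midrule
$\tr H$, $\|H\|_F^2$ & $1$, $2$ & $1$ & $1$ & $1$\\
$\tr H^3$ & $3$ & $r^{1/2}$ & $O(1)$ & $O(1)$\\
$\tr H^4$ & $4$ & $r^{2/3}$ & $O(1)$ & $O(1)$\\
$\tr H^5$ & $5$ & $r^{3/4}$ & $r^{1/2}$ & $O(1)$\\
$\tr H^p$, $p\ge7$ & $p$ & $r^{1-1/(p-1)}$ & $r^{1-1/(p-3)}$ & $r^{1-1/(p-5)}$\\
$\log\det H$ & $\infty$ & $r^{1-o(1)}$ & $r^{1-o(1)}$ & $r^{1-o(1)}$\\
\bottomrule
\end{tabular}
\\[2pt] {\small The entries $1$ and $O(1)$ both mean that the cost is bounded in $r$.}
\end{table}

\section{Query Complexity and the Limits of Universality}

We begin with algorithms that see only loss values.

\begin{theorem}[Cost in loss evaluations]\label{thm:loss}
Let $S$ be any sharpness measure. If $\varepsilon>e_2(S)$, then $q_0(S,\varepsilon,r)=O(1)$. If $p\ge3$ and $e_p(S)<\varepsilon<e_{p-1}(S)$, then
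\[
q_0(S,\varepsilon,r)=\Theta\big(r^{1-1/(p-1)}\big).
\]
\end{theorem}

By Lemma~\ref{lem:degree}(i), this determines the cost of every sharpness measure at every accuracy other than the transition points $e_p(S)$. It is the case $k=0$ of the next result.

\begin{theorem}[One gradient is worth two moments]\label{thm:mixed}
Let $S$ be any sharpness measure and let $k\ge0$.
\begin{enumerate}
\item[\textup{(i)}] If $p\ge2k+2$ and $\varepsilon>e_p(S)$, then $q_k(S,\varepsilon,r)=O(r^{1-1/(p-2k-1)})$.
\item[\textup{(ii)}] If $p\ge2k+3$ and $e_{p-1}(S)>0$, there is $\varepsilon_0>0$ such that $q_k(S,\varepsilon,r)=\Omega(r^{1-1/(p-2k-1)})$ for all $0<\varepsilon<\varepsilon_0$. If $p\ge4k+3$, one can take $\varepsilon_0=e_{p-1}(S)$.
\end{enumerate}
In particular, if $S$ has finite degree $p\ge2k+3$, then for all sufficiently small $\varepsilon>0$,
\[
q_k(S,\varepsilon,r)=\Theta\big(r^{1-1/(p-2k-1)}\big).
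\]
The lower bound holds for quadratic losses $L(y)=\frac12y^tHy$ on $\R^r$, even if each loss evaluation is replaced by an arbitrary linear measurement of $H$.
\end{theorem}

Part (i) is proved in Appendix~\ref{app:upper}, and part (ii) in Appendices~\ref{app:spike} and~\ref{app:lower}. When $\cI\subset[0,\infty)$, the hard instances are linear least-squares problems, so the cost is not caused by nonconvexity. Taking $p=2k+2$ in (i) and $p=2k+3$ in (ii) gives a dichotomy.

\begin{corollary}[Dimension-free sharpness measures]\label{cor:free}
If $S$ has degree at most $2k+2$, then $q_k(S,\varepsilon,r)=O(1)$ for every $\varepsilon>0$. Otherwise $q_k(S,\varepsilon,r)=\Omega(\sqrt r)$ for all sufficiently small $\varepsilon$.
\end{corollary}

Taking $k=0$, $\cI=[1,2]$ and $S=m_p^{1/p}$ shows that the sketch of \citet{braverman} has the optimal dependence on $r$.

\begin{corollary}[Adaptive sketching of Schatten norms]
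For every integer $p\ge3$ there is $\varepsilon>0$ such that approximating the Schatten $p$-norm of an $r\times r$ positive definite matrix within a factor $1\pm\varepsilon$ takes $\Omega(r^{1-1/(p-1)})$ linear measurements, with any number of adaptive rounds.
\end{corollary}

The exponent arises as follows. We connect two spectra with the same first $p-1$ moments by resampling $O(r)$ eigenvalues, one at a time. In each step we reveal the whole matrix except for one block of dimension proportional to $r$. That block contains the eigenvector being changed, masked by Gaussian noise. We expand the likelihood of the answers in powers of the eigenvalue. Terms of order below $p$ cancel because the moments match.

Without gradients, the natural size of the term of order $p$ is $(q/r)^{p/2}$, which would give only the bound $r^{1-2/p}$. However, the queries can be taken orthonormal, and the coefficients they act on are martingales. Bessel's inequality then saves a factor $\sqrt q$ despite the adaptivity. A counting argument shows that each gradient can replace at most two of the remaining factors $\sqrt{q/r}$ by constants. The leading contribution of all the steps together is thus
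\[
r\cdot r^{-1/2}(q/r)^{(p-2k-1)/2},
\]
which reaches constant order at $q=r^{1-1/(p-2k-1)}$.

\section{Descent Along the Zero-Loss Manifold}

An optimizer need not know the value of the sharpness. It needs a direction along the zero-loss manifold $\Gamma=\{L=0\}$ in which the sharpness decreases. This is hard even when $\Gamma$ is a line, so that there are only two directions to choose from.

\begin{theorem}[No cheap descent direction]\label{thm:descent}
Let $\cI\subset[0,\infty)$, let $f\in C^1(\cI)$ not be a polynomial, and fix $k\ge0$ and $\gamma\in(0,1)$. There is $c>0$ such that for every large even $r$ there is a random smooth loss $L:\R^{r+1}\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item[\textup{(i)}] Its zero-loss manifold $\Gamma$ is the first coordinate axis, and each point of $\Gamma$ is an instance of size $r$.
\item[\textup{(ii)}] The derivative of the sharpness $S_f$ along $\Gamma$ at the origin has absolute value at least $c$.
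\item[\textup{(iii)}] Every algorithm with $k$ gradient evaluations and at most $r^{1-\gamma}$ loss evaluations finds the sign of this derivative with probability at most $\frac12+o(1)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:descent} contains the proof. The theorem covers any update rule within the stated budget, including multi-step ascent and learned perturbations. The budget is the total number of evaluations behind the decision. A long training run, which uses a growing number of gradients, may still accumulate a bias.

\section{A Query-Optimal Algorithm}

Algorithm~\ref{alg:main} attains the upper bounds. It uses the finite differences
\begin{align*}
D_\rho(a)&=\rho^{-1}\big(\nabla L(x+\rho a)-\nabla L(x)\big),\\
D_\rho(a,b)&=\rho^{-2}\big(L(x+\rho a+\rho b)-L(x+\rho a)-L(x+\rho b)+L(x)\big),
\end{align*}
which converge to $Ha$ and $a^tHb$ as $\rho\to0$. The gradients are spent first, on $z=H^kv$ for a random vector $v$. Since $v^tH^{2k+\ell}v=z^tH^\ell z$, this lowers the degree by $2k$. The remaining powers are estimated with the chain of random projections of \citet{braverman}.

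\begin{algorithm}[t]
\caption{Estimating a sharpness measure with $k$ gradients}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $p\ge2k+2$, the function $\phi$ of Lemma~\ref{lem:degree}(ii), radius $\rho$, sample size $n=\lceil Kr^{1-1/(p-2k-1)}\rceil$
\STATE Draw $z_0\sim\mathcal N(0,I_d/r)$ and set $z_i=D_\rho(z_{i-1})$ for $i=1,\dots,k$
\STATE Set $\hat m_j=\langle z_{\lfloor j/2\rfloor},z_{\lceil j/2\rceil}\rangle$ for $j=1,\dots,2k$, and set $y_0=z_k$
\FOR{$i=1,\dots,p-2k-1$}
\STATE Draw fresh $g_1,\dots,g_n\sim\mathcal N(0,I_d)$ and set $y_i=\frac1n\sum_{a=1}^nD_\rho(g_a,y_{i-1})\,g_a$
\ENDFOR
\STATE Set $\hat m_{2k+\ell}=D_\rho(z_k,y_{\ell-1})$ for $\ell=1,\dots,p-2k$
\STATE {\bfseries Output:} $\phi(\hat m_1,\dots,\hat m_p)$
\end{algorithmic}
\end{algorithm}

Here $K$ is a large constant that depends on $S$, $\varepsilon$ and $p$. For a smooth loss, the output is a smooth function of $x$, so it can take the place of \eqref{eq:source} as a regularizer.

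\section{Consequences for Frob-SAM and Det-SAM}

By Corollary~\ref{cor:free}, trace regularization and Frob-SAM already exhaust what a dimension-free number of loss values can measure to arbitrary accuracy. Every other such measure is a function of these two.

The determinant is at the other end of the hierarchy. Let $\cI=[1,\kappa]$ and $\tau=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Appendix~\ref{app:degree} shows that $e_p(S_{\log})$ is of order $\tau^p/p$. Hence, for fixed $k$ and $\kappa$, Theorem~\ref{thm:mixed} shows that the exponent of $r$ in the cost of the log-determinant is
\[
1-(1+o(1))\,\frac{\log(1/\tau)}{\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.
\]
Theorem~\ref{thm:descent} applies to a step of Det-SAM with any fixed number of samples.

Above degree two, perturbations drawn in advance are polynomially worse than those of Algorithm~\ref{alg:main}.

\begin{proposition}[Non-adaptive perturbations]\label{prop:nonadaptive}
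Let $p\ge3$ and $0<\varepsilon<e_{p-1}(S)$. Every non-adaptive algorithm with $k=0$ that estimates $S$ to accuracy $\varepsilon$ makes $\Omega(r^{2-4/p})$ loss evaluations. In particular, \eqref{eq:source} needs $nm=\Omega(r^{2-4/p})$ for every choice of $(\phi,\psi,\mu)$.
\end{proposition}

For Schatten norms, bounds of this kind are due to \citet{lw} and \citet{yang}. Appendix~\ref{app:nonadaptive} derives the version for general $S$ from our reduction.

\section{Conclusion}

The number of spectral moments on which a sharpness measure depends determines its cost. Two moments are available from a constant number of loss values, each gradient provides two more, and any further moment costs a power of the rank. A search over sharpness measures at a fixed budget, such as the meta-learning proposed by \citet{tahmasebi}, can therefore be restricted to functions of $2k+2$ moments if the measures are to be evaluated accurately.

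Some questions remain. For $k\ge1$ and $2k+3\le p\le4k+2$ we obtain the exact exponent only below an unspecified accuracy $\varepsilon_0$, and we do not know whether $\varepsilon_0=e_{p-1}(S)$ is possible. We have not studied accuracies or gradient budgets that vary with $r$. Finally, the top eigenvalue is not continuous on $\cP$ and lies outside the classification.

\begin{thebibliography}{99}
\small
\bibitem[Ahn et~al.(2024)]{ahn} K.~Ahn, A.~Jadbabaie, and S.~Sra. How to escape sharp minima with random perturbations. In \emph{ICML}, 2024.
\bibitem[Anderson et~al.(2010)]{agz} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem[Braverman et~al.(2018)]{braverman} V.~Braverman, S.~R. Chestnut, R.~Krauthgamer, Y.~Li, D.~P. Woodruff, and L.~F. Yang. Matrix norms in data streams: Faster, multi-pass and row-order. In \emph{ICML}, 2018. arXiv:1609.05885.
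\bibitem[Chewi et~al.(2024)]{chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{Journal of the ACM}, 2024.
\bibitem[Derezi\'nski et~al.(2026)]{derezinski} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem[Dinh et~al.(2017)]{dinh} L.~Dinh, R.~Pascanu, S.~Bengio, and Y.~Bengio. Sharp minima can generalize for deep nets. In \emph{ICML}, 2017.
\bibitem[Foret et~al.(2021)]{foret} P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In \emph{ICLR}, 2021.
\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Li et~al.(2014)]{lnw} Y.~Li, H.~L. Nguyen, and D.~P. Woodruff. On sketching matrix norms and the top singular vector. In \emph{SODA}, 2014.
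\bibitem[Li and Woodruff(2016)]{lw} Y.~Li and D.~P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In \emph{APPROX/RANDOM}, 2016.
\bibitem[Liu(2026)]{liu} Z.~Liu. Optimal single-copy estimation of quantum state moments: the power of adaptivity. arXiv:2609.37781, 2026.
\bibitem[Musco et~al.(2026)]{musco} C.~Musco, C.~Musco, R.~Shah, J.~Urschel, and N.~West. Spectral density estimation for normal matrices. arXiv:2605.31430, 2026.
\bibitem[Needell et~al.(2022)]{needell} D.~Needell, W.~Swartworth, and D.~P. Woodruff. Testing positive semidefiniteness using linear measurements. In \emph{FOCS}, 2022.
\bibitem[Pastur(1972)]{pastur} L.~A. Pastur. On the spectrum of random matrices. \emph{Theoretical and Mathematical Physics}, 10, 1972.
\bibitem[Price and Woodruff(2013)]{price} E.~Price and D.~P. Woodruff. Lower bounds for adaptive sparse recovery. In \emph{SODA}, 2013.
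\bibitem[Revuz and Yor(1999)]{ry} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.
\bibitem[Simchowitz et~al.(2018)]{simchowitz} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem[Tahmasebi et~al.(2024)]{tahmasebi} B.~Tahmasebi, A.~Soleymani, D.~Bahri, S.~Jegelka, and P.~Jaillet. A universal class of sharpness-aware minimization algorithms. In \emph{ICML}, 2024. arXiv:2406.03682.
\bibitem[Wen et~al.(2023)]{wen} K.~Wen, T.~Ma, and Z.~Li. How does sharpness-aware minimization minimize sharpness? In \emph{ICLR}, 2023.
\bibitem[Wu and Yang(2016)]{wuyang} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62, 2016.
\bibitem[Yang(2026)]{yang} L.~F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.
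\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:degree}}\label{app:degree}

(i) Monotonicity is clear. For each $p$ take a pair attaining the maximum, and pass to a convergent subsequence. The two limits have the same moments of every order, so they are equal. By continuity of $S$, $e_p(S)\to0$.

(ii) Choose $e_p(S)<\varepsilon'<\varepsilon$, and write $m=(m_1,\dots,m_p)$. For $a\in m(\cP)$, let $c_a$ be the midpoint of the range of $S$ on $m^{-1}(a)$. By compactness of $\cP$, there is an open ball $U_a$ around $a$ such that $|S(\nu)-c_a|<\varepsilon'$ whenever $m(\nu)\in U_a$. Finitely many of these balls cover $m(\cP)$. Combine the corresponding constants $c_a$ with a smooth partition of unity.

(iii) Suppose the best approximation error is positive, as the claim is clear otherwise. By the Hahn--Banach and Riesz theorems, it equals the maximum of $\int f\,d\mu$ over signed measures of total variation at most one that annihilate all polynomials of degree at most $p$. Every $(\nu-\nu')/2$ with matching moments is such a measure. A maximizer has total variation one and total mass zero, so it has this form. \qed

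\paragraph{The logarithm.} Parameterize $[1,\kappa]$ by $\lambda=(1+\tau^2+2\tau\cos t)/(1-\tau)^2$. Then
\[
\log\lambda=\text{const}+2\sum_{j\ge1}(-1)^{j+1}\frac{\tau^j}{j}\cos jt.
\]
Integrating against $\cos((p+1)t)$ gives a lower bound on the approximation error, and truncating the series gives an upper bound:
\[
\frac{\tau^{p+1}}{p+1}\le e_p(S_{\log})\le\frac{2\tau^{p+1}}{(p+1)(1-\tau)}.
\]

\section{Proof of Theorem~\ref{thm:mixed}(i)}\label{app:upper}

Algorithm~\ref{alg:main} uses $k$ gradients and at most $3p(n+1)$ loss values. By Lemma~\ref{lem:degree}(ii) and uniform continuity of $\phi$, it suffices to estimate each moment to any prescribed constant accuracy, with any prescribed constant confidence.

For bounded arguments, the finite differences have error $O(\rho)$, uniformly over instances with a given Lipschitz bound. The algorithm composes finitely many of them with polynomial maps. We may therefore choose $\rho$ small in terms of the known parameters and analyze the algorithm with exact values $Ha$ and $a^tHb$. After rescaling, assume $\|H\|\le1$. Then $\tr H^{2j}\le r$ for $j\ge1$.

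The variable $z_0^tH^jz_0$ has mean $m_j(\nu_H)$ and variance $2\tr(H^{2j})/r^2\le2/r$. It equals $\hat m_j$ for $j\le2k+1$. Put $z=z_k$. The case $j=2$ shows that $\|Hz\|\le\|Hz_0\|\le2$ with probability $1-o(1)$. Condition on such a $z_0$.

We have $y_i=P_iHy_{i-1}$, where the $P_i$ are independent copies of $P=\frac1n\sum_ag_ag_a^t$. The Gaussian fourth-moment formula gives $\E P=I$ and
\[
\operatorname{Var}(a^tPb)\le\frac2n\|a\|^2\|b\|^2,\qquad
\E\|HPb\|^2=\|Hb\|^2+\frac{\|Hb\|^2+\tr(H^2)\|b\|^2}{n}\le\Big(1+\frac{r+1}n\Big)\|b\|^2.
\]
Hence $\E\|Hy_i\|^2\le4(1+(r+1)/n)^i$.

Fix $2\le\ell\le p-2k$. The sequence $z^tH^{\ell-i}y_i$, for $0\le i\le\ell-1$, is a martingale. It starts at $z_0^tH^{2k+\ell}z_0$, ends at $\hat m_{2k+\ell}$, and has increments $(H^{\ell-i}z)^t(P_i-I)Hy_{i-1}$. Therefore, for $K\ge1$,
\[
\E\big(\hat m_{2k+\ell}-z_0^tH^{2k+\ell}z_0\big)^2\le\frac{32p}{n}\Big(1+\frac{r+1}n\Big)^{p-2k-2}\le\frac{32p\,3^p}{K}.
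\]
The last step uses $1+(r+1)/n\le3r^{1/(p-2k-1)}$. Chebyshev's inequality with a large constant $K$ finishes the proof. \qed

\section{One Hidden Eigenvector}\label{app:spike}

Give the space of symmetric matrices the inner product $\langle A,B\rangle=\tr(AB)$. A \emph{standard Gaussian matrix} is a standard Gaussian vector of this space. Its law is invariant under orthogonal conjugation.

A \emph{$(q,k)$-test} is a randomized algorithm that accesses a symmetric matrix $M$ through at most $q$ scalar queries $\langle Q,M\rangle$ and at most $k$ products $Mw$, adaptively and in any order, and then accepts or rejects. Its \emph{advantage} on two random matrices is the absolute difference of its acceptance probabilities.

Let $W$ be an $N\times N$ standard Gaussian matrix, let $u$ be an independent uniform unit vector, and put $\xi=Nuu^t-I$.

\begin{lemma}\label{lem:spike}
Fix $k\ge0$, $p\ge2k+3$ and $\gamma\in(0,1)$. Let $\iota=1$ if $p\ge4k+3$, and $\iota=0$ otherwise. There is $C=C(k,p,\gamma)$ such that the following holds for all large $N$ and all $1\le q\le N^{1-\gamma}$. If $\Phi(s)$ is the probability that a $(q,k)$-test accepts $M=W+s\xi/\sqrt N$, then some polynomial $P$ of degree less than $p$ satisfies
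\[
\max_{|s|\le1/6}|\Phi(s)-P(s)|\le C\Big[N^{-1/2}(q/N)^{(p-2k-1)/2}+N^{-1}(q/N)^{\iota/2}\Big].
\]
\end{lemma}

We will compare $u$ with a Gaussian vector. Write $u=g/\|g\|$ with $g\sim\mathcal N(0,I_N)$. Then $\chi=\|g\|^2/N$ has mean one and is independent of $u$. If $Q^\circ$ denotes the traceless part of $Q$, then
\begin{equation}\label{eq:gauss}
\chi\langle Q,\xi\rangle=g^tQ^\circ g.
\end{equation}
Gaussian hypercontractivity states that $\|F\|_{L^m}\le(m-1)\|F\|_{L^2}$ for quadratic polynomials $F(g)$ and real $m\ge2$ \citep[Chapter~5]{janson}. Since $\E\chi^m\ge1$, it gives
\begin{equation}\label{eq:hyper}
\|\langle Q,\xi\rangle\|_{L^m}\le\sqrt2\,m\,\|Q\|_F.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
By averaging over its random seed, we may assume that the test is deterministic. Constants $C$ depend only on $k,p,\gamma$.

\paragraph{Step 1: orthonormal queries.} We simulate the test by orthonormal scalar queries $Q_1,\dots,Q_T$ of two types, \emph{weak} and \emph{strong}. Pad the test so that it makes exactly $k$ products, with exactly $q$ scalar queries before each product and $q$ more at the end. By Gram--Schmidt, we may assume that the vectors $w_1,\dots,w_k$ in the products are orthonormal.

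Each scalar query is orthogonalized against all earlier queries and normalized. If it lies in their span, we replace it by any unit matrix orthogonal to them. The resulting query is weak.

Suppose $n_i$ weak queries precede the product $Mw_i$. This product is determined by the inner products of $M$ with the $N$-dimensional space $\{w_ie^t+ew_i^t:e\in\R^N\}$. Consider the vectors $e\perp w_1,\dots,w_i$ for which $w_ie^t+ew_i^t$ is orthogonal to all earlier weak queries. They form a subspace of dimension at least $N-n_i-i$. Choose exactly that many orthonormal vectors $e_t$ in it, and make the consecutive strong queries
\[
Q_t=(w_ie_t^{\,t}+e_tw_i^t)/\sqrt2 .
\]
We call these times \emph{block $i$}. The strong queries are traceless and orthonormal. They are orthogonal to earlier blocks because $w_i$ and $e_t$ are orthogonal to $w_1,\dots,w_{i-1}$. A further $n_i+i$ weak queries then determine $Mw_i$.

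The schedule of weak and strong times is deterministic, and the number $q'$ of weak queries satisfies $q\le q'\le Cq$. For large $N$ we have $T\le kN+q'<N(N+1)/2$, so there is room for all the queries. Put
\[
\eta=\sqrt{q'/N},\qquad\text{so that}\qquad N^{-1/2}\le\eta\le CN^{-\gamma/2}.
\]

\paragraph{Step 2: the likelihood ratio.} Put $\theta=s/\sqrt N$ and $b_t=\langle Q_t,\xi\rangle$. Given $\xi$ and the past, the $t$-th answer $o_t$ has law $\mathcal N(\theta b_t,1)$. From now on, probabilities and expectations refer to $\theta=0$. The answers are then independent standard Gaussians, independent of $\xi$. If $A$ is the acceptance event, then
\[
\Phi(s)=\E[\one_A\,\cE(\theta)],\qquad \cE(\theta)=\exp(\theta X-\theta^2V/2),\qquad X=\sum_to_tb_t,\quad V=\sum_tb_t^2.
\]

Realize the answers as increments $o_t=B_t-B_{t-1}$ of a Brownian motion with filtration $(\mathcal F_t)$. Extend all functions of the queries to real times by $Q_t=Q_{\lceil t\rceil}$. The extended processes are predictable. The standard expansion of an exponential martingale \citep[Chapter~IV, \S3]{ry} gives
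\[
\cE(\theta)=\sum_{j\ge0}\theta^jh_j(T),\qquad h_0=1,\quad h_j(t)=\int_0^tb_{t'}h_{j-1}(t')\,dB_{t'}.
\]
Let $Y_j=\E_\xi h_j(T)$, where only $\xi$ is averaged. The next two steps prove that, for $j\ge1$,
\begin{equation}\label{eq:coef}
N^{-j/2}\|Y_j\|_{L^2}\le(Cj)^j\max\big\{N^{-c/2}\eta^{c'}:\ c\ge1,\ c'\ge0,\ (2k+1)c+c'\ge j\big\},
\end{equation}
where $c$ and $c'$ are integers.

\paragraph{Step 3: expansion into words.} Define $\tilde h_j$ like $h_j$, with $g^tQ_t^\circ g$ in place of $b_t$. By \eqref{eq:gauss}, $\tilde h_j=\chi^jh_j$, so $\E_g\tilde h_j(T)=\E[\chi^j]\,Y_j$. Since $\E\chi^j\ge1$, it suffices to bound $\E_g\tilde h_j(T)$.

View $\tilde h_j(t)$ as a random polynomial in $g$, with the norm $\|F\|^2=\E_gF(g)^2$. Call the span of the Hermite polynomials of degree $m$ \emph{level $m$}. Let $\partial_v$ be the derivative in direction $v$, and let $\partial_v^*=\langle g,v\rangle-\partial_v$ be its adjoint. For a unit vector $v$, these operators map level $m$ to level $m-1$ and back, with norm $\sqrt m$. On level $m$ we also have
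\begin{equation}\label{eq:number}
\E_g\|\nabla F\|^2=m\|F\|^2,\qquad \E_g\|\nabla^2F\|_F^2=m(m-1)\|F\|^2.
\end{equation}

For a traceless symmetric matrix $R$, the relation $\partial_a\partial_b^*=\partial_b^*\partial_a+\delta_{ab}$ shows that multiplication by $g^tRg$ equals $R^++R^0+R^-$, where
\[
R^+=\sum_{a,b}R_{ab}\partial_a^*\partial_b^*,\qquad R^0=2\sum_{a,b}R_{ab}\partial_a^*\partial_b,\qquad R^-=\sum_{a,b}R_{ab}\partial_a\partial_b .
\]
Suppose $\|R\|_F\le1$. By \eqref{eq:number} and duality, $R^+$ has norm at most $m+2$ on level $m$, and $R^0$ has norm at most $2m$.

We take $R=Q_t^\circ$ and split this multiplication operator into $3k+3$ predictable operator-valued processes, called \emph{letters}. Each letter is zero outside the times listed.
\begin{center}
\begin{tabular}{lllcl}
\toprule
Letter & Times & Operator & Change of level & Weight\\
\midrule
$\mathsf U$ & weak & $R^+$ & $+2$ & $\eta$\\
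$\mathsf K$ & weak & $R^0$ & $0$ & $\eta$\\
$\mathsf U_i$ & block $i$ & $\sqrt2\,\partial_{e_t}^*\partial_{w_i}^*$ & $+2$ & $1$\\
$\mathsf T_i$ & block $i$ & $\sqrt2\,\partial_{e_t}^*\partial_{w_i}$ & $0$ & $1$\\
$\mathsf B_i$ & block $i$ & $\sqrt2\,\partial_{w_i}^*\partial_{e_t}$ & $0$ & $N^{-1/2}$\\
$\mathsf D$ & all & $R^-$ & $-2$ & $N^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
For every realization of the queries, every letter $\mathsf A$, and every $F$ on level $m$,
\begin{equation}\label{eq:letter}
\sum_{t=1}^T\|\mathsf A_tF\|^2\le4(m+2)^2\,N\,\mathrm{weight}(\mathsf A)^2\,\|F\|^2 .
\end{equation}
For the first four rows, multiply the squared operator norm by the number of times, which is $q'$ or at most $N$. For $\mathsf B_i$, the vectors $e_t$ in block $i$ are orthonormal, so the sum is at most $2m\,\E_g\|\nabla F\|^2$. For $\mathsf D$, we have $\mathsf D_tF=\langle Q_t,(\nabla^2F)^\circ\rangle$ and the $Q_t$ are orthonormal, so the sum is at most $\E_g\|\nabla^2F\|_F^2$. In both cases \eqref{eq:number} gives \eqref{eq:letter}.

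For words $\omega$ in these letters, define
\[
F_\emptyset=1,\qquad F_{\omega\mathsf A}(t)=\int_0^t\mathsf A_{t'}F_\omega(t')\,dB_{t'} .
\]
Then $\tilde h_j$ is the sum of $F_\omega$ over the words of length $j$. Each $F_\omega$ is a square-integrable martingale with values in a single level. Since $\mathsf A_t$ is bounded and $\mathcal F_t$-measurable, $\mathsf A_tF_\omega(t)=\E[\mathsf A_tF_\omega(T)\mid\mathcal F_t]$. The It\^o isometry and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\E\|F_{\omega\mathsf A}(T)\|^2=\int_0^T\E\|\mathsf A_tF_\omega(t)\|^2\,dt\le\E\sum_{t=1}^T\|\mathsf A_tF_\omega(T)\|^2 .
\end{equation}
On the right, all the operators act on the same polynomial $F_\omega(T)$. We can therefore apply \eqref{eq:letter} to each realization, although the queries are adaptive.

\paragraph{Step 4: counting letters.} Only words that end on level $0$ contribute to $\E_g\tilde h_j(T)$. Fix such a word $\omega=\mathsf A^1\cdots\mathsf A^j$ for which $F_\omega(T)$ is not identically zero. Let $a$ be its number of raising letters, namely $\mathsf U$ and the $\mathsf U_i$. Then $\mathsf D$ also occurs $a$ times, so all intermediate levels are at most $2a\le j$. The other letters annihilate constants, so $a\ge1$.

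Let $c=a+\sum_i\#\mathsf B_i$ be the number of letters of weight $N^{-1/2}$, and let $c'$ be the number of weight $\eta$. Iterating \eqref{eq:jensen} and \eqref{eq:letter} gives
\[
\big(\E\|F_\omega(T)\|^2\big)^{1/2}\le(2j+4)^jN^{j/2}N^{-c/2}\eta^{c'} .
\]

We claim that at most $2kc$ letters have weight $1$. There are none if $k=0$, so let $k\ge1$. The letters are constant on each interval $(t-1,t]$ and known at its start. Hence $F_\omega(T)$ is a sum, over integer times $t_1\le\dots\le t_j$, of scalar iterated integrals multiplied by $\mathsf A^j_{t_j}\cdots\mathsf A^1_{t_1}1$. At least one of these products is nonzero for some realization.

In that product, the operators with times in block $i$ are consecutive. Each is $\mathsf U_i$, $\mathsf T_i$, $\mathsf B_i$ or $\mathsf D$. Follow the degree of the polynomial in the coordinate $\langle g,w_i\rangle$ of an orthonormal basis containing $w_i$. Before the block, this degree is at most $2a_i$, where $a_i$ is the number of earlier raising letters. Since $e_t\perp w_i$, the letters $\mathsf U_i$ and $\mathsf B_i$ raise it by at most one, and $\mathsf D$ does not raise it. The letter $\mathsf T_i$ lowers it, and annihilates the polynomial if it is zero. Thus $\#\mathsf T_i\le2a_i+\#\mathsf U_i+\#\mathsf B_i$, and so
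\[
\#\mathsf U_i+\#\mathsf T_i\le2(a_i+\#\mathsf U_i)+\#\mathsf B_i\le2a+\#\mathsf B_i .
\]
Summing over $i$ proves the claim. Consequently $j\le(2k+1)c+c'$. There are $(3k+3)^j$ words of length $j$, so \eqref{eq:coef} follows.

\paragraph{Step 5: truncating the series.} Put $J=\lceil2\log_2N\rceil$. We show that
\begin{equation}\label{eq:trunc}
\Big|\Phi(s)-\sum_{j\le J}\theta^j\,\E[\one_AY_j]\Big|\le CN^{-2}\qquad\text{for real }|s|\le1/6 .
\end{equation}
Let $\cG$ be the event $\sum_{t\text{ weak}}b_t^2\le N$. Condition on the answers, which fixes the queries. By \eqref{eq:hyper} and the inequalities of Minkowski and Markov, $\Pr(\cG^c)\le(\sqrt2\,m\eta)^m$ for $m\ge2$. The choice $m=1/(4\eta)$ gives
\begin{equation}\label{eq:bad}
\Pr(\cG^c)\le e^{-1/(4\eta)}\le e^{-N^{\gamma/2}/C}.
\end{equation}

In block $i$ we have $b_t=\sqrt2N\langle u,w_i\rangle\langle u,e_t\rangle$. Hence $V\le N(1+2Z)$ on $\cG$, where $Z=N\sum_i\langle u,w_i\rangle^2$. The variable $\chi Z$ is chi-squared with $k$ degrees of freedom, and $\chi$ is independent of $Z$. By Jensen's inequality, $\E e^{Z/4}\le\E e^{\chi Z/4}=2^{k/2}$.

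For complex $\theta$ we have $|\cE(\theta)|=\cE(2\operatorname{Re}\theta)^{1/2}e^{|\theta|^2V/2}$, and $\E\,\cE(2\operatorname{Re}\theta)=1$. For complex $|s|\le1/3$, Cauchy--Schwarz therefore gives
\[
\E\big[\one_\cG|\cE(\theta)|\big]\le\big(\E e^{(1+2Z)/9}\big)^{1/2}\le C .
\]
The function $\hat\Phi(s)=\E[\one_A\one_\cG\,\cE(s/\sqrt N)]$ is entire, because $|b_t|\le\|\xi\|_F\le N$. It is bounded by $C$ on $|s|\le1/3$. By Cauchy's estimates, it differs from its Taylor polynomial of degree $J$ by at most $C2^{-J}\le CN^{-2}$ on $|s|\le1/6$.

The terms of that polynomial are $\theta^j\E[\one_A\one_\cG h_j(T)]$. The It\^o isometry, with $|b_t|\le N$ and $T\le N^2$, gives $\|h_j(T)\|_{L^2}\le N^{2j}$. By \eqref{eq:bad}, removing $\one_\cG$ from all these terms changes their sum by at most $(J+1)N^{2J}\Pr(\cG^c)^{1/2}\le N^{-2}$. This proves \eqref{eq:trunc} with $\hat\Phi$ in place of $\Phi$, for every event $A$ determined by the answers.

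Apply this to the sure event. Since $Y_0=1$ and $\E Y_j=0$ for $j\ge1$, we obtain $\E[\one_{\cG^c}\cE(\theta)]\le CN^{-2}$ for real $|s|\le1/6$. Hence $0\le\Phi(s)-\hat\Phi(s)\le CN^{-2}$, and \eqref{eq:trunc} follows.

\paragraph{Step 6: conclusion.} Let $P$ consist of the terms with $j<p$ in \eqref{eq:trunc}. It remains to sum \eqref{eq:coef} over $p\le j\le J$. Put $j_0=\max\{p,\lceil12(2k+1)/\gamma\rceil\}$.

Since $N^{-1/2}\le\eta\le1$, the maximum in \eqref{eq:coef} is at most $\eta^{j/(2k+1)}$. For $j_0\le j\le J$ and large $N$, the right side of \eqref{eq:coef} is thus at most $N^{-\gamma j/(4(2k+1))}\le N^{-3}$. These terms contribute at most $N^{-2}$.

For $p\le j<j_0$, the factor $(Cj)^j$ is bounded, and there are three cases.
\begin{itemize}
\item If $c=1$, then $c'\ge p-2k-1$, so $N^{-c/2}\eta^{c'}\le N^{-1/2}\eta^{p-2k-1}$.
\item If $c=2$, then $c'\ge\max\{0,p-4k-2\}\ge\iota$, so $N^{-c/2}\eta^{c'}\le N^{-1}\eta^\iota$.
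\item If $c\ge3$, then $N^{-c/2}\eta^{c'}\le N^{-3/2}\le N^{-1}\eta^\iota$.
\end{itemize}
Finally, $N^{-2}\le N^{-1}\eta^\iota$ and $\eta^2\le Cq/N$. This proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:mixed}(ii)}\label{app:lower}

\subsection{The random Hessians}

Fix a grid $x_1<\dots<x_n$ with constant spacing $h$, and numbers $\delta\in(0,1)$ and $\sigma>0$. Put $\beta=\delta/n$ and $N=\lfloor\beta r\rfloor$. Let $\upsilon$ be the uniform distribution on the grid. For a probability measure $\nu$ on the grid, define a random $r\times r$ diagonal matrix $\Lambda$ as follows.
\begin{itemize}
\item For each $l\le n$, a group of $N-1$ entries, the \emph{$l$-th reservoir}, takes the common value $x_l+\zeta_l$. Here $\zeta_l$ is uniform on $[-r^{-1/4},r^{-1/4}]$.
\item Each of the other $r-n(N-1)$ entries is drawn from $\nu$.
\end{itemize}
Let $O$ be a Haar orthogonal matrix and $W$ a standard Gaussian matrix, with all draws independent. Set
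\[
H(\nu)=O\Lambda O^t+\sigma W/\sqrt r .
\]

We use two classical facts \citep{pastur,agz}. First, $\|W\|/\sqrt r\to\sqrt2$ in probability. Second, suppose symmetric matrices $A_r$ are independent of $W$, are bounded in norm, and have spectral distributions converging in probability to a deterministic law. Then the spectral distributions of $A_r+\sigma W/\sqrt r$ also converge in probability to a deterministic law.

The spectral distribution of $\Lambda$ converges to $(1-\delta)\nu+\delta\upsilon$. Hence $\nu_{H(\nu)}$ converges in probability to a deterministic law $\bar\nu$. By Weyl's inequality, the spectrum of $H(\nu)$ lies in $[x_1-2\sigma,x_n+2\sigma]$ with probability $1-o(1)$, and
\begin{equation}\label{eq:limit}
W_1(\bar\nu,\nu)\le\delta(x_n-x_1)+2\sigma .
\end{equation}

\subsection{Changing one eigenvalue at a time}

Two measures $\nu_0,\nu_1$ on the grid differ by a \emph{move of size $\alpha$} if $\nu_i=(1-\alpha)\tau+\alpha\pi_i$ for probability measures $\tau,\pi_0,\pi_1$ on the grid, where $\pi_0$ and $\pi_1$ have the same first $p-1$ moments and are supported on a common window $\{x_l,\dots,x_{l+p}\}$.

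\begin{lemma}\label{lem:move}
Let $p\ge2$ and $24ph\le\sigma\sqrt\beta$. Let $\nu_0,\nu_1$ differ by a move of size $0<\alpha\le\beta/4$. Suppose that, for every $(q,k)$-test in dimension $N$, the function $\Phi$ of Lemma~\ref{lem:spike} is within $\Delta$ of a polynomial of degree less than $p$ on $[-1/6,1/6]$. Then every $(q,k)$-test has advantage at most $4\alpha r\Delta+o(1)$ on $H(\nu_0)$ and $H(\nu_1)$, where the $o(1)$ does not depend on the test. For $k=0$, the same holds with both the hypothesis and the conclusion restricted to non-adaptive tests.
\end{lemma}

\begin{proof}
Generate each entry outside the reservoirs by declaring it \emph{active} with probability $\alpha$. Draw it from $\pi_i$ if it is active, and from $\tau$ otherwise. Condition on the active set, the inactive entries, and all $\zeta_{l'}$ with $l'\ne l$. With probability $1-o(1)$, the number $m$ of active entries satisfies $m\le2\alpha r\le N-1$. Call them $\lambda_1,\dots,\lambda_m$, and let $\bar\lambda$ be the common mean of $\pi_0$ and $\pi_1$.

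Replace the value of the $l$-th reservoir by
\[
y=x_l+\zeta_l-\frac1{N-1}\sum_{j=1}^m(\lambda_j-\bar\lambda).
\]
Given the $\lambda_j$, this translates the uniform variable $\zeta_l$. The translation has expected absolute value $O(r^{-1/2})$. Hence the law of each matrix changes by $O(r^{-1/4})$ in total variation. We work with the modified matrices and condition on $\zeta_l$.

Now change the laws of $\lambda_1,\dots,\lambda_m$ from $\pi_0$ to $\pi_1$, one at a time. For the $j$-th change, condition on the other active entries. Condition also on all columns of $O$ except the $N$ columns that belong to $\lambda_j$ and to the $l$-th reservoir. This determines the span $\cV$ of those $N$ columns. The column $u$ belonging to $\lambda_j$ is uniform on the unit sphere of $\cV$, independently of $\lambda_j$. Finally, decompose $W$ along $\cV\oplus\cV^\perp$ and condition on all its blocks except the $\cV\times\cV$ block $W_\cV$. That block is an independent standard Gaussian matrix.

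Only the $\cV\times\cV$ block of the Hessian remains random. It equals
\[
yI+(\lambda_j-y)uu^t+\frac{\sigma}{\sqrt r}W_\cV
=\frac{(N-1)y+\lambda_j}{N}\,I+\frac{\sigma}{\sqrt r}\Big(W_\cV+\frac{s\,\xi}{\sqrt N}\Big),
\qquad s=\frac{\lambda_j-y}{\sigma}\sqrt{\frac rN}.
\]
By the choice of $y$, the number $(N-1)y+\lambda_j$ does not depend on $\lambda_j$. The test therefore becomes a $(q,k)$-test on $W_\cV+s\xi/\sqrt N$ that does not depend on $\lambda_j$. It is non-adaptive if the original test is.

The number $s$ is an affine function of $\lambda_j$. For large $r$ we have $|\lambda_j-y|\le2ph+r^{-1/4}\le3ph$, so $|s|\le4ph/(\sigma\sqrt\beta)\le1/6$. A polynomial in $s$ of degree less than $p$ has the same expectation under $\pi_0$ and $\pi_1$. Thus the acceptance probability changes by at most $2\Delta$. Summing over the $m\le2\alpha r$ changes proves the lemma.
\end{proof}

\subsection{Connecting two spectra}

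\begin{proposition}\label{prop:hard}
Let $p\ge2k+3$ and $0<\varepsilon<e_{p-1}(S)$. There are numbers $s_0\ne s_1$, a compact interval $\cI''$ in the interior of $\cI$, and random $r\times r$ matrices $H_0,H_1$ with the following properties. With probability $1-o(1)$ the spectrum of $H_i$ lies in $\cI''$, and $S(\nu_{H_i})\to s_i$ in probability. Moreover, for $1\le q\le r^{1-1/(p-2k-1)}$ and
\[
\vartheta:=\big(q^{p-2k-1}/r^{p-2k-2}\big)^{1/2}\le1,
\]
the following bounds hold.
\begin{enumerate}
\item[\textup{(a)}] If $p\ge4k+3$, then $|s_0-s_1|>2\varepsilon$, and every $(q,k)$-test has advantage at most $C\vartheta+o(1)$ on $H_0,H_1$. Here $C$ does not depend on $q$ or $r$.
\item[\textup{(b)}] If $p\le4k+2$, then every $(q,k)$-test has advantage at most $1/5+o(1)$ on $H_0,H_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Choice of parameters.} Take $\mu_0,\mu_1\in\cP$ with the same first $p-1$ moments and $|S(\mu_0)-S(\mu_1)|>2\varepsilon$. A slight affine contraction toward the midpoint of $\cI$ preserves both properties. We may thus assume that both measures are supported on a nondegenerate compact interval $\cI'$ in the interior of $\cI$.

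There is $b>0$ such that the gap still exceeds $2\varepsilon$ when each $\mu_i$ is replaced by any element of $\cP$ within $W_1$-distance $b$. Choose $\delta$ and $\sigma$ so that $\delta|\cI|\le b/4$, $2\sigma\le b/4$, and the closed $2\sigma$-neighborhood $\cI''$ of $\cI'$ lies in the interior of $\cI$.

Take the grid of $n$ equally spaced points spanning $\cI'$. Round $\mu_i$ to the grid, and mix it with weight $\delta$ of $\upsilon$ to obtain $\nu_i$. The first $p-1$ moments of $\nu_0$ and $\nu_1$ differ by $O(1/n)$. As $n\to\infty$, the Gram matrix of $1,\lambda,\dots,\lambda^{p-1}$ in $L^2(\upsilon)$ converges to a positive definite matrix. We can therefore make the moments of orders $0,\dots,p-1$ agree exactly by adding $P\,d\upsilon$ to $\nu_1$, for a polynomial $P$ with $\max_{\cI'}|P|=O(1/n)$.

Fix $n>p$ so large that each $\nu_i$ is positive at every grid point, $W_1(\nu_i,\mu_i)\le b/2$, and $24ph\le\sigma\sqrt{\delta/n}$. The last condition can be met because $h=O(1/n)$. By \eqref{eq:limit},
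\begin{equation}\label{eq:gap}
|S(\bar\nu_0)-S(\bar\nu_1)|>2\varepsilon .
\end{equation}

\emph{Cost of a move.} For large $r$ we have $q\le r^{1-1/(p-1)}\le N^{1-1/p}$. Apply Lemma~\ref{lem:spike} with $\gamma=1/p$, and then Lemma~\ref{lem:move}. The advantage across a move of size $\alpha\le\beta/4$ is at most
\begin{equation}\label{eq:onemove}
C_1\alpha\big(\vartheta+(q/r)^{\iota/2}\big)+o(1),
\end{equation}
where $C_1$ depends only on $k$, $p$ and $\beta$.

\emph{A chain of moves.} For $1\le l\le n-p$ and $i\in\{0,1\}$, let $\pi_i^l$ give mass $2^{1-p}\binom pj$ to $x_{l+j}$ for each $0\le j\le p$ with $j\equiv i\pmod2$. The signed measure $\pi_1^l-\pi_0^l$ is a multiple of a $p$-th finite difference, so it annihilates polynomials of degree less than $p$. These $n-p$ signed measures are linearly independent. They therefore span the space of all signed measures on the grid with this property, and we can write
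\[
\nu_1-\nu_0=\sum_lc_l(\pi_1^l-\pi_0^l).
\]

Starting from $\nu_0$, add $(c_l/R)(\pi_1^l-\pi_0^l)$ for each $l$ with $c_l\ne0$ in turn, and repeat this $R$ times. Every intermediate measure is within $O(1/R)$ of the segment from $\nu_0$ to $\nu_1$, on which all masses are bounded below. For a large constant $R$, each step is thus a move of size $\alpha=|c_l|/R$, with $\alpha\le\beta/4$ and $C_1\alpha\le1/10$. This finite chain does not depend on $r$.

In case (a), take $H_i=H(\nu_i)$ and $s_i=S(\bar\nu_i)$. Sum \eqref{eq:onemove} along the chain, using $\iota=1$ and $q/r\le r^{-1/(p-2k-1)}$.

In case (b), \eqref{eq:gap} shows that some move of the chain changes the value $S(\bar\nu)$. Let $H_0,H_1$ be the matrices at the two ends of that move, and let $s_0,s_1$ be the two values. The bound \eqref{eq:onemove} is at most $2/10+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}\textup{(ii)}]
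If $p\ge4k+3$, apply Proposition~\ref{prop:hard} with the given $\varepsilon<e_{p-1}(S)$. Otherwise apply it with $e_{p-1}(S)/2$, and set $\varepsilon_0=|s_0-s_1|/2$. In both cases the required accuracy is smaller than $|s_0-s_1|/2$.

Run an estimator on $L(y)=\frac12y^tH_iy$ at $x=0$, stopping it if it exceeds its budget. A loss value is a scalar query to $H_i$, and a gradient is a product. Comparing the output with $(s_0+s_1)/2$ gives a $(q,k)$-test with advantage at least $1/3-o(1)$. By Proposition~\ref{prop:hard}, this is impossible if $q\le c\,r^{1-1/(p-2k-1)}$ for a small constant $c>0$ and $r$ is large.
\end{proof}

\section{Proof of Theorem~\ref{thm:descent}}\label{app:descent}

Let $\lambda_0$ be the midpoint of $\cI$, and put $g(\lambda)=(\lambda-\lambda_0)f'(\lambda)$. If $g$ were a polynomial, it would be divisible by $\lambda-\lambda_0$, and $f$ would be a polynomial. Hence $e_j(S_g)>0$ for every $j$, by Lemma~\ref{lem:degree}(iii).

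Choose $p\ge4k+3$ with $1/(p-2k-1)<\gamma$. Apply Proposition~\ref{prop:hard}(a) to $S_g$ in dimension $r/2$. For $q\le r^{1-\gamma}$, every $(q,k)$-test has advantage $o(1)$ on $H_0,H_1$. This remains true after conditioning each $H_i$ on the event, of probability $1-o(1)$, that its spectrum lies in $\cI''$ and $|S_g(\nu_{H_i})-s_i|\le|s_0-s_1|/4$. Let $H=H_i$ for a uniformly random $i\in\{0,1\}$.

Choose an interior point $\lambda_1$ of $\cI$ with $f'(\lambda_1)\ne0$. For $t\in\R$ and $y,z\in\R^{r/2}$, define
\[
L(t,y,z)=\tfrac12\big\langle y,\big(H+c_1\sin t\,(H-\lambda_0I)\big)y\big\rangle+\tfrac12(\lambda_1+c_2\sin t)\|z\|^2,
\qquad c_2=-\frac{c_1(s_0+s_1)}{2f'(\lambda_1)} .
\]
For a small constant $c_1>0$, the matrices of both quadratic forms have their spectra in the interior of $\cI$ for every $t$. In particular they are positive definite. So $L\ge0$, and $\Gamma$ is the $t$-axis. On $\Gamma$, the Hessian consists of these two blocks and one zero eigenvalue. Its Lipschitz constant on unit balls centered on $\Gamma$ is bounded independently of $H$. This proves (i).

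The derivative of the sharpness along $\Gamma$ at $t=0$ is
\[
\tfrac12\big(c_1S_g(\nu_H)+c_2f'(\lambda_1)\big)=\frac{c_1}2\Big(S_g(\nu_H)-\frac{s_0+s_1}2\Big).
\]
Its absolute value is at least $c_1|s_0-s_1|/8$, which proves (ii), and its sign determines $i$. A value of $L$ can be computed from the scalar query $\langle y,Hy\rangle$, and a gradient from the product $Hy$. An algorithm that finds the sign with probability $\frac12+a$ thus gives a $(q,k)$-test with advantage $2a$. This proves (iii). \qed

\section{Proof of Proposition~\ref{prop:nonadaptive}}\label{app:nonadaptive}

Use the notation of Appendix~\ref{app:spike} for a deterministic non-adaptive test, with its queries orthonormalized. Let $\Pi$ be the projection onto their span, and let $\xi'$ be an independent copy of $\xi$. The $b_t$ now do not depend on the answers. By the It\^o isometry, the $Y_j$ are orthogonal and $\E Y_j^2=\E\langle\Pi\xi,\xi'\rangle^j/j!$.

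Apply \eqref{eq:hyper} to $\xi'$, use $\|\Pi\xi\|_F\le N$, and then apply \eqref{eq:hyper} and Minkowski's inequality to $\xi$. For $j\ge p$ this gives
\[
\E Y_j^2\le(\sqrt2\,e)^jN^{j-p}\,\E\|\Pi\xi\|_F^p\le(\sqrt2\,e)^jN^{j-p}(2p^2q)^{p/2}.
\]
For $|s|\le1/6$ we have $\theta^2\le1/(36N)$, so $\sum_{j\ge p}\theta^{2j}\E Y_j^2\le(2p^2q/N^2)^{p/2}$. Thus $\Phi$ is within $\Delta=(2p^2q/N^2)^{p/4}$ of a polynomial of degree less than $p$. Averaging extends this to randomized tests.

Now apply the non-adaptive case of Lemma~\ref{lem:move} along the chain constructed in the proof of Proposition~\ref{prop:hard}. Every non-adaptive test has advantage $O(r(q/r^2)^{p/4})+o(1)$ on the two ends of the chain. By \eqref{eq:gap}, an estimator of accuracy $\varepsilon$ gives advantage at least $1/3-o(1)$. Hence $q=\Omega(r^{2-4/p})$. \qed

\end{document}
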